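# WORST-CASE LIMITS OF GRAPH SPECTRAL COMPRESSED SENSING ON NEAREST-NEIGHBOR GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $N$ sensors in $\mathbb R^d$ are joined by a connected $K$-nearest-neighbor graph, with $d,K\ge2$ fixed, and that only $M$ of them report. Graph spectral compressed sensing aims to recover nearly $M$ low-frequency components from these reports. We show that, for the worst placement of the sensors, the correct number is $M^d/N^{d-1}$. More precisely, with $M\le N/4$ uniformly random reports, the minimax mean squared error over $s$-linearly-compressible signals has order $\min\{1,(N^{d-1}/M^d)^s\}$. We also give a lower bound for wake-up rules that use only a sensor's local neighborhood. For $d\ge3$, even the best fixed set can need order $N^{1-1/d}\gamma^{1/d}$ sensors to match the worst-case error of $\gamma$ linear measurements, at every fixed integer order of smoothness. The upper bounds rest on a sharp eigenvalue estimate for graphs packed in dimension $d\ge2$, which removes a squared logarithm from a theorem of Lee.

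***Index Terms*—** Graph Fourier transform, sampling lower bounds, nearest-neighbor graphs, wireless sensor networks.

## 1. INTRODUCTION

A *wireless sensor network* (WSN) saves energy when most of its nodes can stay asleep. Zhu and Rabbat [1] proposed *graph spectral compressed sensing* (GSCS) for this purpose. They build a symmetric $K$-nearest-neighbor (KNN) graph on the sensors, wake $M$ nodes uniformly at random, and fit the readings with the first $\gamma$ Laplacian eigenvectors. Their theorem gives stable recovery with probability $1-\delta$ from $O(\gamma\ln(\gamma/\delta))$ readings, under a coherence condition on the eigenvectors. They argue that KNN graphs should satisfy this condition because their low eigenvalues are small. The attraction is that the sensors need not lie on a grid.

Later work made the role of coherence precise. Puy et al. [2] bounded the number of uniform samples by means of the diagonal of the spectral projector, and showed that sampling in proportion to this diagonal needs only $O(\gamma\log\gamma)$ nodes. Strong heat kernel bounds are known when $K\ge C\log N$ and the sensors are drawn from a density bounded above and below on a closed manifold [3]. For abstract Hilbert spaces of signals, the gap between point samples and linear measurements is governed by the tail of the spectrum [4, 5]. These results do not say how bad the spectrum and eigenvectors of a KNN graph can be when the sensors are placed arbitrarily.

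We answer this question for fixed $d,K\ge2$. The answer is expressed by the quantity

$$M_\gamma=N^{1-1/d}\gamma^{1/d},$$

which takes the place of $\gamma$. Our contribution has three parts.

First, we find the exact worst-case rate of uniform sampling for the signal class of [1], over all estimators. We also show that $M_\gamma\ln(\gamma/\delta)$ is the order of the worst-case sample count for $\gamma$-bandlimited signals, as long as this count is at most $N/4$ and $\gamma$ exceeds a constant. The theorem of [1] is conditional and is not contradicted. What fails is the step from small eigenvalues to bounded coherence.

Second, we show that better choices of sensors have limits too. A rule that inspects $\rho$ hops of the network can need order $\min\{N/\rho,M_\gamma\}$ readings. For $d\ge3$, no fixed set of $o(M_\gamma)$ sensors matches $\gamma$ linear measurements on all smooth signals of a certain network. For instance, a single network average can have a smaller worst-case error than any $cN^{2/3}$ readings in three dimensions.

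Third, we prove that $\lambda_\gamma=O((\gamma/N)^{2/d})$ on every such graph. Spielman and Teng [6] proved this for $\gamma=1$, and Kelner et al. [7] proved the analogous bound for planar graphs and all $\gamma$. For graphs packed in dimension $d$, Lee [8, Theorem 3.16] obtained it with an extra factor $\log^2(N/\gamma)$, and he asked whether that factor is needed [8, Remark 1.11]. We remove it in his general setting for $d\ge2$, using the annulus decomposition of Korevaar [9] and Grigor'yan, Netrusov and Yau [10].

Section 2 proves the spectral estimates. Section 3 states the sampling theorems and proves their upper bounds. Section 4 constructs the networks that give the lower bounds, and Section 5 concludes.

## 2. THE GRAPH FOURIER BASIS OF A KNN GRAPH

### 2.1. Networks and Signals

Take $N>K$ distinct points of $\mathbb R^d$. Each point selects its $K$ nearest neighbors, with ties broken in any way, and two points are joined when either selects the other. We call the resulting graph $G$ a *network* if it is connected.

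Let $L$ be its Laplacian, with eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$ and orthonormal eigenvectors $u_i$. Let $P_\gamma$ be the projector onto the span of $u_0,\dots,u_{\gamma-1}$, where $1\le\gamma<N$. We write $\|f\|_G^2=f^TLf$, and $\|f\|_{G[Q]}^2$ for the part of this energy on edges inside a node set $Q$.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d$ and $K$, and on the smoothness parameters $s$ or $r$ where these occur. The symbol $\asymp$ means equality up to such constants.

**Definition 1.** A signal $x$ is *$\gamma$-bandlimited* if $P_\gamma x=x$. Following [1], the class $\mathbb L_s(S)$ of *$s$-linearly-compressible* signals consists of all $x$ with $\|x-P_jx\|^2\le Sj^{-s}$ for $1\le j<N$.

**Definition 2.** For a node set $\Omega$ and an integer $r\ge1$, let

$$e_r(\Omega)=\sup\{\|f\|:\ f|_\Omega=0,\ f^TL^rf\le1\}.$$

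This is the smallest worst-case error with which the signals satisfying $x^TL^rx\le1$ can be estimated from their values on $\Omega$; compare [11, 12]. No estimator can distinguish $f$ from $-f$, and the interpolant of least energy attains the bound. By comparison, the best $\gamma$ linear measurements, namely the first $\gamma$ Fourier coefficients, give error $\lambda_\gamma^{-r/2}$. Jensen's inequality gives $e_r(\Omega)\le e_1(\Omega)^r$.

We use three standard facts. The first two follow from the min-max principle and the third from the Cauchy–Schwarz inequality.

- **(F1)** If $\gamma+1$ nonzero signals with disjoint supports satisfy $\|f\|_G^2\le\theta\|f\|^2$, then $\lambda_\gamma\le2\theta$.
- **(F2)** Suppose the nodes are partitioned into at most $\gamma$ sets $Q$, each satisfying $\min_a\sum_{v\in Q}(f(v)-a)^2\le B\|f\|_{G[Q]}^2$ for all $f$. Then $\lambda_\gamma\ge1/B$.
- **(F3)** If $Q$ is connected and $u,v\in Q$, then $(f(u)-f(v))^2\le|Q|\,\|f\|_{G[Q]}^2$.

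### 2.2. Eigenvalues and Coherence

We work first in the setting of [8]. Let $X$ be a complete separable metric space with a measure $\mu$ such that $\mu(B(y,t))\asymp t^d$ for $0<t\le\operatorname{diam}X$. A graph is *$(\tau,\kappa)$-quasi-packed* in $X$, where $\tau,\kappa\ge1$, if its nodes can be assigned Borel sets $\Phi(v)$, of diameters $\rho_v$, with the following properties.

- **(a)** Each $\Phi(v)$ lies between two concentric balls whose radii have ratio $\tau$.
- **(b)** For each edge $uv$, we have $\operatorname{dist}(\Phi(u),\Phi(v))\le\tau\min(\rho_u,\rho_v)$.
- **(c)** Each closed ball of radius $t\ge0$ meets at most $\kappa$ sets with $\rho_v\ge\tau t$.

**Theorem 2.1.** *Let $d\ge2$, and let $G$ be a connected graph on $N$ nodes that is $(\tau,\kappa)$-quasi-packed in $X$. Let $\bar d_\gamma$ be the mean of its $\gamma$ largest degrees. For $1\le\gamma\le N/2$,*

$$\lambda_\gamma\le C\,\bar d_\gamma\,(\gamma/N)^{2/d},$$

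*where $C$ depends only on $d,\tau,\kappa$ and the regularity constants of $\mu$.*

The eigenvalues of the normalized Laplacian, which are those studied in [8], are at most $\min(\lambda_\gamma,2)$. They therefore obey this bound for every $\gamma<N$. The cubic grid shows that the bound is sharp.

*Proof.* We use [10, Theorem 1.1], which states the following. Suppose that balls in $X$ are precompact and that each is covered by a bounded number of balls of half the radius. Let $\nu$ be a finite non-atomic Radon measure. Then for every $k$ there are annuli

$$A_i=\{y:r_i\le\operatorname{dist}(y,a_i)<R_i\},\qquad i=1,\dots,k,$$

such that $\nu(A_i)\ge c_0\nu(X)/k$ and the enlarged annuli, with radii $r_i/2$ and $2R_i$, are pairwise disjoint. The constant $c_0$ depends only on the covering number. Our space satisfies these hypotheses.

Put $k=2\gamma+2$. Suppose first that $c_0N/k<2$, so that $\gamma\ge cN$. Since $\gamma\le N/2$, the $\gamma+1$ smallest degrees are at most twice the average degree, hence at most $2\bar d_\gamma$. Applying (F1) to the indicators of these nodes proves the claim. From now on, assume $c_0N/k\ge2$.

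*Test signals.* Choose distinct points $z_v\in\Phi(v)$, and choose $\epsilon$ smaller than $1/100$ of all their mutual distances. Let $\nu$ give each ball $B(z_v,\epsilon)$ mass one, distributed in proportion to $\mu$. Apply the quoted theorem. With $h=\operatorname{dist}(z_v,a_i)$, define

$$\phi_i(v)=\min\{1,\ (2h/r_i-1)_+,\ (2-h/R_i)_+\},$$

omitting the middle term if $r_i=0$. These signals have disjoint supports.

At least $c_0N/k$ of the small balls meet $A_i$. All but at most one of their centers satisfy $h\ge10\epsilon$, and for those centers $r_i/1.1\le h\le R_i/0.9$. Thus $\phi_i\ge1/2$ at those nodes, and

$$\|\phi_i\|^2\ge cN/\gamma. \tag{1}$$

*Energy of one ramp.* Each $\phi_i$ is the minimum of at most two ramps. A ramp is a function $\psi:X\to[0,1]$ that is $(2/t)$-Lipschitz and constant outside a ball $B(a,2t)$. Given a ramp, set $\omega_\psi(v)=\min(1,\rho_v/t)$ if $\Phi(v)$ meets $B(a,(\tau+3)t)$, and $\omega_\psi(v)=0$ otherwise. We claim that every edge $uv$ satisfies

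$$|\psi(z_u)-\psi(z_v)|\le C\max\{\omega_\psi(u),\omega_\psi(v)\}. \tag{2}$$

We may assume $z_u\in B(a,2t)$. If $\rho_u\ge t$, then $\omega_\psi(u)=1$ and (2) holds. Otherwise, (b) shows that $\Phi(v)$ meets $B(a,(\tau+3)t)$. It also gives $\operatorname{dist}(z_u,z_v)\le(\tau+2)\max(\rho_u,\rho_v)$, and (2) follows.

We also have $\sum_v\omega_\psi(v)^d\le C$. The contributing sets with $\rho_v<t$ lie in $B(a,(\tau+4)t)$, have measure at least $c\rho_v^d$ by (a), and overlap at most $\kappa$ times by (c). Their total contribution is therefore bounded. The number of contributing sets with $\rho_v\ge t$ is bounded by (c), after covering $B(a,(\tau+3)t)$ with boundedly many balls of radius $t/\tau$.

*Total energy.* Let $\omega$ be the maximum of $\omega_\psi$ over all the ramps. Then $\omega\le1$ and $\sum_v\omega(v)^d\le C\gamma$. An edge meets at most two supports, and every degree outside the $\gamma$ largest is at most $\bar d_\gamma$. By (2) and Hölder's inequality,

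$$\sum_i\|\phi_i\|_G^2\le C\sum_v\deg(v)\,\omega(v)^2\le C\bar d_\gamma\Big(\gamma+\sum_v\omega(v)^2\Big)\le C\bar d_\gamma\,\gamma^{2/d}N^{1-2/d}.$$

Hence $\gamma+1$ of the signals have energy at most $C\bar d_\gamma(N/\gamma)^{1-2/d}$. Now (1) and (F1) finish the proof. ∎

**Corollary 2.2.** *Every network has bounded degree and satisfies*

$$\lambda_\gamma\le C(\gamma/N)^{2/d},\qquad \max_vP_\gamma(v,v)\le C(\gamma/N)^{1/d}.$$

*Proof.* Let $\Phi(v)$ be the closed ball around $v$ that reaches its $K$th neighbor. The balls of adjacent nodes intersect, which gives (b).

These balls have bounded overlap, by the usual cone argument [13]. Cover $\mathbb R^d$ with boundedly many cones of angular diameter below $60^\circ$ and apex $y$. Suppose $K+1$ nodes other than $y$ lie in one cone and have $y$ in their balls. The farthest of them from $y$ would then have $K$ nodes strictly closer to it than $y$, which is impossible.

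Bounded overlap bounds the degrees. It also gives (c) with $\tau=1$, since a ball of diameter at least $t$ that meets $B(y,t)$ fills a fixed fraction of $B(y,2t)$. Theorem 2.1 now gives the first estimate for $\gamma\le N/2$, and the degree bound gives it for larger $\gamma$.

The second estimate follows by an argument of the kind used in [14]. Put $\ell=\lceil(N/\gamma)^{1/d}\rceil$, and let $f$ be a unit $\gamma$-bandlimited signal, so that $\|f\|_G^2\le C\ell^{-2}$. A connected set of $\ell$ nodes containing $v$ has a node $u$ with $f(u)^2\le1/\ell$. By (F3), $f(v)^2\le C/\ell$. The supremum of $f(v)^2$ over such $f$ equals $P_\gamma(v,v)$. ∎

Bounded coherence in the sense of [1] would give $P_\gamma(v,v)=O(\gamma/N)$. Lemma 4.1 below shows that the exponent $1/d$ cannot be improved.

## 3. LIMITS FOR WIRELESS SENSOR NETWORKS

### 3.1. Randomly Activated Sensors

In this subsection, $\Omega$ is a uniformly random set of $M$ nodes. An estimator knows the network, its eigenbasis, the signal class, $\Omega$ and the readings on $\Omega$.

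**Theorem 3.1.** *Let $s,S>0$, $N\ge C$ and $1\le M\le N/4$. With $G$ ranging over networks on $N$ nodes,*

$$\sup_G\ \inf_{\hat x}\ \sup_{x\in\mathbb L_s(S)}\mathbb E\|x-\hat x\|^2\ \asymp\ S\min\Big\{1,\Big(\frac{N^{d-1}}{M^d}\Big)^s\Big\}.$$

The next theorem concerns guarantees that hold for all signals at once.

**Theorem 3.2.** *Let $0<\delta\le1/2$.*

*(i) On every network, if $M\ge CM_\gamma\ln(\gamma/\delta)$, then with probability at least $1-\delta$ the readings determine every $\gamma$-bandlimited signal, and $e_1(\Omega)\le\frac52\lambda_\gamma^{-1/2}$.*

*(ii) If $C\le\gamma\le cN$, there is a network on $N$ nodes with the following property. Whenever $M\le\min\{N/4,\ cM_\gamma\ln(\gamma/\delta)\}$, with probability greater than $\delta$ some nonzero $\gamma$-bandlimited signal vanishes on $\Omega$, and $e_1(\Omega)\ge3\lambda_\gamma^{-1/2}$.*

### 3.2. Locally and Optimally Chosen Sensors

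The *$\rho$-view* of a node is the rooted graph induced on the nodes within $\rho$ hops, together with their positions relative to the root. A wake-up rule is *$\rho$-local* if the probability that a node wakes is a function of its $\rho$-view. This function may depend on $N$ and $\gamma$, and the decisions of different nodes may be correlated in any way.

**Theorem 3.3.** *Let $C\le\gamma\le cN$ and $1\le\rho\le cN/\gamma$. There are a network on $N$ nodes and a $\gamma$-bandlimited signal $x\ne0$ with the following property. Every $\rho$-local rule that observes a nonzero entry of $x$ with probability at least $1/2$ wakes, on average, at least $c\min\{N/\rho,M_\gamma\}$ nodes.*

Thus a radius of $(N/\gamma)^{1/d}$ gives no improvement in order over the count $M_\gamma$. Reaching the count $O(\gamma\log\gamma)$ of [2] by a local rule requires a radius of order at least $N/(\gamma\log\gamma)$, when that count is below $cM_\gamma$.

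Finally, we allow a designer who knows the whole network to choose $\Omega$.

**Theorem 3.4.** *Fix an integer $r\ge1$.*

*(i) Every network has a set $\Omega$ of at most $CM_\gamma$ nodes with $e_r(\Omega)\le\lambda_\gamma^{-r/2}$.*

*(ii) Let $d\ge3$. For every $\gamma\ge1$ and every even $\ell\ge C$, there is a network with $N\asymp\gamma\ell^d$ nodes on which every set $\Omega$ of $1\le M\le cM_\gamma$ nodes satisfies*

$$e_r(\Omega)^2\ \ge\ c\,\frac{M_\gamma}{M}\,\lambda_\gamma^{-r}.$$

Part (ii) also applies to deterministic adaptive schemes: take $\Omega$ to be the nodes queried on the zero signal. It does not apply to randomized schemes judged on one signal at a time.

The cubic grid behaves much better. There, for $d\ge3$, the bound of [4] needs only $O(N^{1-2/d}\gamma^{2/d})$ nodes when $r=1$, and $O(\gamma)$ nodes when $r>d/2$. On the network of part (ii), extra smoothness does not lower the order of the count.

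### 3.3. Proofs of the Upper Bounds

*Upper bound in Theorem 3.1.* We combine Corollary 2.2 with Krieg's multilevel Monte Carlo method [15]. We may assume that we have $M$ independent uniform draws. Such a sequence can be generated from $\Omega$ by drawing a random pattern of repetitions and filling it with elements of $\Omega$ in random order.

Let $\hat x_0$ be the constant signal equal to the first reading. Then $\mathbb E\|x-\hat x_0\|^2=2\|x-P_1x\|^2\le2S$. For $j\ge1$, take a fresh batch of

$$n_j=\Big\lceil2^{s+1}N\max_vP_{2^j}(v,v)\Big\rceil$$

draws and set

$$\hat x_j=\hat x_{j-1}+\frac N{n_j}\sum_{v\text{ in the batch}}(x-\hat x_{j-1})(v)\,P_{2^j}\mathbf 1_v .$$

The signal $\hat x_j$ is $2^j$-bandlimited. Conditionally on the earlier batches, its mean is $P_{2^j}x$ and its total variance is at most

$$\frac N{n_j}\sum_v(x-\hat x_{j-1})(v)^2P_{2^j}(v,v)\le2^{-s-1}\|x-\hat x_{j-1}\|^2.$$

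Therefore

$$\mathbb E\|x-\hat x_j\|^2\le S2^{-js}+2^{-s-1}\mathbb E\|x-\hat x_{j-1}\|^2,$$

and induction gives $\mathbb E\|x-\hat x_j\|^2\le2S2^{-js}$.

By Corollary 2.2, the stages up to $J$ use at most $CN^{1-1/d}2^{J/d}$ draws, where we take $C\ge1$. Choose the largest $J\ge0$ for which this is at most $M$, or $J=0$ if there is none. Then $2^J<N$ and $2^J\ge c\max\{1,M^d/N^{d-1}\}$, as required. ∎

*Proof of Theorems 3.2(i) and 3.4(i).* We apply (F3) on the pieces of a partition, a familiar device in this subject [16].

Let $t=\lceil\eta(N/\gamma)^{1/d}\rceil$, where $\eta$ is a small constant. From a rooted spanning tree, repeatedly detach a smallest subtree that has at least $t$ nodes and contains all its remaining descendants. Add any final remainder to the last piece. The pieces are connected and have between $t$ and $Ct$ nodes. They are singletons if $t=1$.

Let $W$ be the union of the pieces that $\Omega$ misses. If $f$ vanishes on $\Omega$, then (F3) and Corollary 2.2 give

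$$\|f\mathbf 1_{W^c}\|\le C(t-1)\|f\|_G\le\tfrac14\lambda_\gamma^{-1/2}\|f\|_G, \tag{3}$$

provided $\eta$ is small enough. Choosing one node from each piece makes $W$ empty and uses at most $N/t\le CM_\gamma$ nodes. Together with $e_r\le e_1^r$, this proves Theorem 3.4(i).

Now let $\Omega$ be random, with $M\ge(N/t)\ln(4\gamma/\delta)$. Then

$$\mathbb E\sum_{v\in W}P_\gamma(v,v)\le\gamma e^{-tM/N}\le\delta/4.$$

With probability at least $1-\delta$, this sum is at most $1/4$. On that event, $\|P_\gamma(f\mathbf 1_W)\|\le\|f\|/2$ for all $f$. Hence (3) shows that every $f$ vanishing on $\Omega$ satisfies

$$\|P_\gamma f\|\le\tfrac12\|f\|+\tfrac14\lambda_\gamma^{-1/2}\|f\|_G .$$

If $f$ is $\gamma$-bandlimited, the right side is at most $\frac34\|f\|$, so $f=0$. For general $f$, adding $\|f-P_\gamma f\|\le\lambda_\gamma^{-1/2}\|f\|_G$ gives $\|f\|\le\frac52\lambda_\gamma^{-1/2}\|f\|_G$. ∎

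### 3.4. Consequences for Power and Latency

In the cost model of [1], gathering $\gamma$ dense projections takes $\gamma N$ transmissions and $\gamma$ units of latency. Generic projections determine every $\gamma$-bandlimited signal. By Theorem 3.2, GSCS can need order $M_\gamma\ln\gamma$ readings for the same task, and each reading costs one transmission and one unit of latency. Its energy advantage thus survives in the worst case, but its latency can be polynomially larger. Theorem 3.1 says that waking a fraction $p$ of the sensors guarantees only a fraction of order $p^d$ of the spectrum.

## 4. EXTREMAL NETWORKS

### 4.1. Networks Drawn in the Lattice

Both constructions begin with a connected subgraph of $\mathbb Z^d$, dilated by $R=(K+1)^2$. We place nodes along its edges at spacing $1$. The only exception is on the *arms* of Section 4.2, where the spacing is $K+1$. Joining consecutive nodes gives a graph that we call the *skeleton*. Ties in the KNN selection are resolved in favor of the smaller last coordinate, which we call height.

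A node that is not a lattice vertex has its skeleton neighbors as its strictly nearest nodes. Every skeleton edge has such an endpoint. Since $K\ge2$, the KNN graph contains the skeleton and is connected. Thus (F2) may be checked using skeleton edges alone.

Conversely, every node has $K$ others within distance $K(K+1)<R$. Dilated lattice edges without a common endpoint are at distance at least $R$. Hence every KNN edge joins nodes at bounded skeleton distance.

### 4.2. A Brush of Tuning Forks

The first network has many low eigenvectors with small supports. They come from the familiar device of a signal that is odd under the exchange of two identical branches.

**Lemma 4.1.** *There are constants $A,C_0$ with the following property. Let $\gamma\ge C_0$, and let $\ell$ be an integer with $(N/\gamma)^{1/d}\le\ell\le N/(C_0\gamma)$. There is a network on $N$ nodes with $q=\lfloor\gamma/(4A)\rfloor$ disjoint sets of $2A\ell$ nodes, each supporting an eigenvector with eigenvalue at most $\lambda_\gamma/9$.*

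These eigenvectors are $\gamma$-bandlimited for every choice of eigenbasis.

*Proof. Construction.* Let $m=\lfloor\gamma/2\rfloor$, and let $1\le w\le\ell$ be an integer to be chosen. Start with the lattice bar

$$\{1,\dots,3wm\}\times\{1,\dots,w\}^{d-1},$$

viewed as $m$ consecutive blocks of length $3w$. Attach a *fork* to each vertex of the top face whose first coordinate is $2$ modulo $3$. This gives $w^{d-1}$ forks per block.

A fork has a vertical stem of lattice length $\ell$ and two arms. The arms leave the top of the stem in the two directions of the first axis, run for one lattice unit, and then turn upward. They may end at any node. Declare $q$ forks *long*, with $A\ell$ nodes on each arm, where $A\ge2$ is an integer. The other forks, which are at least half of the total, are *short* and initially have $\ell$ nodes on each arm.

The number of nodes is $\asymp\gamma w^{d-1}\ell$. The constants here do not depend on $A$, because the long arms contain at most $\gamma\ell/2$ nodes in total. Choose the largest $w\le\ell$ for which the count is at most $N$. The upper bound on $\ell$ ensures that $w=1$ is allowed. By maximality of $w$, or by $N\le\gamma\ell^d$ when $w=\ell$, the count is at least $cN$.

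Lengthen the short arms, to at most $C\ell$ nodes each, until there are exactly $N$ nodes. This constant is again independent of $A$. There are at least $cN/\ell$ short forks.

*The eigenvalue $\lambda_\gamma$.* Cut each long arm after its first $\ell$ nodes, and split the rest into paths of $\ell$ nodes. This gives at most $2qA\le\gamma/2$ paths, each satisfying the inequality in (F2) with $B=\ell^2$.

Split the remaining nodes into $m$ sets $Q$. Each consists of a block, what remains of its forks, and the nodes on the edges leading to the next block. Let $a$ be the mean of $f$ over the lattice vertices of the block. The Poincaré inequality for a grid gives

$$\sum_{\text{lattice vertices}}(f-a)^2\le Cw^2\|f\|_{G[Q]}^2.$$

Averaging (F3) along vertical lines then gives

$$\sum_{\text{top lattice vertices}}(f-a)^2\le Cw\|f\|_{G[Q]}^2.$$

Every other node of $Q$ is within a bounded distance of a lattice vertex of the block, or lies on a fork with at most $C\ell$ nodes in $Q$. By (F3),

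$$\sum_Q(f-a)^2\le C(w^2+\ell w+\ell^2)\|f\|_{G[Q]}^2\le C\ell^2\|f\|_{G[Q]}^2.$$

There are at most $\gamma$ sets in all. Thus $\lambda_\gamma\ge c\ell^{-2}$, with $c$ independent of $A$.

*Localized eigenvectors.* A node that is not on an arm has $K$ others within distance $K$, while every arm node is at distance at least $K+1$ from it. It therefore selects no arm node. An arm node selects only nodes of its own fork. We resolve its ties between nodes of equal height in favor of the node closer to the axis of the stem. This resolves all its ties and respects the mirror symmetry of the fork.

Exchanging the two arms of a long fork, and fixing all other nodes, is therefore an automorphism of the network. The signals that are odd under this exchange are supported on the two arms and form an $L$-invariant subspace.

This subspace contains the signal with values $i$ and $-i$ at the $i$th nodes of the two arms. Its energy is at most $CA\ell$, and its squared norm is at least $\frac23(A\ell)^3$. The subspace thus contains an eigenvector with eigenvalue at most $C(A\ell)^{-2}$. Choose $A$ large enough to make this at most $\lambda_\gamma/9$, and then choose $C_0\ge8A$ large enough for the preceding steps. ∎

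For the next two proofs, take $\ell=\lceil(N/\gamma)^{1/d}\rceil$, which is allowed when $C\le\gamma\le cN$. Put $b=2A\ell$, so that $b\le N/2$. If $M\le N/4$, a uniformly random $\Omega$ misses a given set of $b$ nodes with probability

$$p=\prod_{i=0}^{b-1}\Big(1-\frac M{N-i}\Big)\ge e^{-4bM/N}. \tag{4}$$

*Lower bound in Theorem 3.1.* Choose $\gamma=\lceil\max\{C_0,\ c_1M^d/N^{d-1}\}\rceil$, where $c_1$ is a small constant. For $N\ge C$ this lies in the allowed range. Moreover $\ell\le CN/M$, so $p\ge c$.

Let $u$ be a unit eigenvector from Lemma 4.1, and let $x=\sqrt{S\gamma^{-s}}\,u$. Both $x$ and $-x$ belong to $\mathbb L_s(S)$. With probability at least $p$, they produce the same readings. Every vector $g$ satisfies

$$\tfrac12\big(\|g-x\|^2+\|g+x\|^2\big)\ge\|x\|^2.$$

Every estimator therefore has expected squared error at least $pS\gamma^{-s}$ on one of the two signals. This is the required bound. ∎

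*Proof of Theorem 3.2(ii).* Let $Z$ count the sets of Lemma 4.1 that $\Omega$ misses. The product formula in (4) shows that two given sets are both missed with probability at most $p^2$. Hence

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{qp}{1+qp}.$$

If $M\le cM_\gamma\ln(\gamma/\delta)$ with $c$ small, then (4) gives $p\ge\sqrt{\delta/\gamma}$. For $\gamma\ge C$, it follows that $qp\ge\sqrt{\gamma\delta}/(8A)>2\delta$, and so $\Pr(Z>0)>\delta$. A missed set supports an eigenvector with eigenvalue at most $\lambda_\gamma/9$, which gives both conclusions. ∎

*Proof of Theorem 3.3.* Use the same construction with $\ell=\lceil\max\{(N/\gamma)^{1/d},C\rho\}\rceil$, where $C$ is large. Let $x$ be the eigenvector on one long fork. The short forks serve as decoys.

Each hop covers a bounded skeleton distance, so the view of an arm node contains only a small part of its fork. The tie rules are the same on all forks. Consequently:

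- Among the first $\lfloor\ell/3\rfloor$ nodes of an arm, the view depends only on the side and the distance from the stem.
- Among the last $\lfloor\ell/3\rfloor$ nodes, it depends only on the distance from the tip.
- All other arm nodes have one common view.

Every arm has at least $\ell/3$ nodes of the third kind, and a long arm has at most $A\ell$. Thus the expected number of awake nodes on the arms of a long fork is at most $3A$ times that on the arms of any short fork.

There are at least $cN/\ell$ short forks. If the rule wakes $M$ nodes on average, it therefore meets the support of $x$ with probability at most $CM\ell/N$. A probability of at least $1/2$ forces $M\ge cN/\ell\ge c\min\{N/\rho,M_\gamma\}$. ∎

### 4.3. An Expander Made of Wires

The second network mixes as quickly as a $d$-dimensional cube of side $\ell$, yet looks one-dimensional at distances much smaller than $\ell$. The idea of wiring an expander into such a cube is due to Kolmogorov and Barzdin [17]; see [18] for higher dimensions. We give an explicit layout.

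*Proof of Theorem 3.4(ii). Construction.* Let $H$ be a 3-regular graph on $\{1,\dots,\ell\}$ whose Laplacian spectral gap is at least an absolute constant. Such graphs exist for all large even $\ell$ [19]. By Vizing's theorem, its edges split into four matchings. Its Cartesian power $Y$ on $\{1,\dots,\ell\}^{d-1}$ has degree $3(d-1)$ and the same spectral gap.

Number the pairs consisting of a horizontal direction $j$ and a matching by $i=1,\dots,4(d-1)$. Give the edges $e$ of the matching in the $i$th pair distinct integer heights

$$h(j,e)\in\big((2i-1)\ell,\ 2i\ell\big].$$

For every vertex $z$ of $Y$, erect a vertical *column* above $2z$, from height $0$ to height $8(d-1)\ell$.

For each horizontal direction $j$, fix a unit vector $b_j$ along another horizontal axis. This is where we need $d\ge3$. Suppose an edge $zz'$ of $Y$ changes coordinate $j$ along the edge $e$ of $H$. Draw a *wire* at height $h(j,e)$ through the horizontal positions

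$$2z,\qquad 2z+b_j,\qquad 2z'+b_j,\qquad 2z'.$$

The interior lattice vertices of a wire have an odd coordinate, so they avoid all columns. Wires at the same height follow different parallel lines and are disjoint.

Place $\gamma$ copies in a row, shifted by $2\ell$ along the first axis. Link successive copies by one straight path of length two between the feet of two columns. Place nodes as in Section 4.1. The resulting network has $N\asymp\gamma\ell^d$ nodes, so $M_\gamma\asymp N/\ell$.

*The eigenvalue $\lambda_\gamma$.* Let $Q$ consist of one copy and the interior of its outgoing link. Let $a_z$ be the mean of $f$ on column $z$, and let $a$ be the mean of the $a_z$.

Two columns and the wire between them form a connected set of $O(\ell)$ nodes, and each column belongs to boundedly many such sets. By (F3) and the spectral gap of $Y$,

$$\sum_z(a_z-a)^2\le C\sum_{zz'\in E(Y)}(a_z-a_{z'})^2\le C\ell\,\|f\|_{G[Q]}^2.$$

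Assign each wire and link to one of its columns in $Q$. Each resulting group is connected and has $O(\ell)$ nodes. A second use of (F3) gives

$$\sum_Q(f-a)^2\le C\ell^2\|f\|_{G[Q]}^2+C\ell\sum_z(a_z-a)^2\le C\ell^2\|f\|_{G[Q]}^2.$$

By (F2), $\lambda_\gamma\ge c\ell^{-2}$.

*A smooth signal that avoids the samples.* No wire or link meets a column at a height strictly between $(2i-2)\ell$ and $(2i-1)\ell$. Call the middle third of each such stretch a *bridge*. Removing all bridges splits the skeleton into *cells*. Because we used matchings, a cell consists of at most two column segments and at most one wire or link. It has $O(\ell)$ nodes and borders at most four bridges.

Given $\Omega$ with $M$ nodes, set $f=0$ on every cell that meets $\Omega$ or borders a bridge meeting $\Omega$. There are at most $2M$ such cells. Set $f=1$ on the other cells. On a bridge whose two sides have the same value, keep that value. On every other bridge, interpolate by a rescaled copy of a fixed $C^\infty$ step function that is constant near both ends.

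Then $f$ vanishes on $\Omega$ and differs from $1$ on at most $CM\ell$ nodes. If $M\le cN/\ell$, we have $\|f\|^2\ge N/2$.

The signal $L^rf$ vanishes except within $r$ hops of the at most $8M$ bridges on which $f$ varies. For $\ell\ge C$, these regions are far from all wires and column ends. The tie rule shows that $L$ acts there, in terms of the node index $h$ along the column, as

$$(Lf)(h)=\sum_{i=1}^{\lceil K/2\rceil}\big(2f(h)-f(h+i)-f(h-i)\big).$$

The $r$th power of this operator is bounded by a constant times the supremum of the derivative of order $2r$ of the rescaled step. Thus $|L^rf|\le C\ell^{-2r}$ on $O(M\ell)$ nodes, and $L^rf=0$ elsewhere. Therefore $f^TL^rf\le CM\ell^{1-2r}$, and

$$e_r(\Omega)^2\ge\frac{\|f\|^2}{f^TL^rf}\ge c\,\frac N{M\ell}\,\ell^{2r}\ge c\,\frac{M_\gamma}M\,\lambda_\gamma^{-r}.\qquad∎$$

## 5. CONCLUSION

On connected KNN graphs with fixed $d,K\ge2$, the worst-case guarantee of GSCS is governed by $N^{1-1/d}\gamma^{1/d}$ readings in place of $\gamma$. For uniform sampling, no estimator improves this order. Short-range wake-up rules do not improve it either. In three or more dimensions, it is also the order needed by the best fixed set of sensors to match $\gamma$ linear measurements on all smooth signals.

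These results concern the worst placement of the sensors, and do not describe typical random deployments. We have not tracked the dependence on $K$, and our lower bound for optimally chosen sensors does not cover the plane.
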